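# Minimax Estimation of Conditional Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the conditional quantile factor model of Chen (2022) can be estimated from $N$ assets and $T$ periods. The intercept and loadings are additive functions of Hölder smoothness $\kappa>0$, the number $T$ may be fixed or grow like any power of $N$, and returns need have no moments. A multiscale refinement of the QR-PCA estimates the intercept and loadings with squared error $(NT)^{-2\kappa/(2\kappa+1)}+N^{-2}$, and the factors with squared error $N^{-1}+(NT)^{-2\kappa}$. Up to logarithms, both rates hold uniformly over quantiles, characteristics and periods. The first rate is minimax, apart from a logarithmic factor in its second term. The second is minimax whenever $(NT)^{2\kappa}\ge N$. Otherwise its exponent is within $1/(4K+4)$ of the best possible, where $K$ is the number of factors.

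## 1 Introduction

Factor models whose alphas and betas depend on asset characteristics (Connor, Hagmann and Linton, 2012; Kelly, Pruitt and Su, 2019; Chen, Roussanov and Wang, 2021) are usually fitted by least squares, which is fragile when returns have heavy tails. Chen (2022) proposed to model the $\tau$th quantile of the return $y_{it}$ given the $M$ characteristics $z_{it}=z$ as
$$
q_t(\tau,z)=\alpha(\tau,z)+\beta(\tau,z)'f_t(\tau),\qquad i\le N,\quad t\le T, \tag{1}
$$
with $K(\tau)$ latent factors $f_t(\tau)$. The estimator in that paper, the QR-PCA, runs a sieve quantile regression in each period and extracts principal components from the fits. Its Theorem 3.1 gives rates of convergence for fixed $T$. It leaves open what a long panel can achieve and which rates are best possible.

Our first contribution is an estimator whose squared errors are of order
$$
(NT)^{-\frac{2\kappa}{2\kappa+1}}+N^{-2}\quad\text{for }\alpha\text{ and }\beta,\qquad\qquad N^{-1}+(NT)^{-2\kappa}\quad\text{for }f_t. \tag{2}
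$$
This holds for every smoothness $\kappa>0$ and every $T$ up to a power of $N$. Thus $\alpha$ and $\beta$ are estimated at the same rate as if the factors were observed whenever $T\le N^{1+1/\kappa}$. The factors are estimated at the same rate as if $\alpha$ and $\beta$ were known whenever $T\ge N^{1/(2\kappa)-1}$, so a longer panel can substitute for smoothness. Even for fixed $T$, we obtain a faster sup-norm rate than Chen (2022), and we lower the smoothness needed for the factor rate $1/N$ from $\kappa>3/2$ to $\kappa\ge1/2$.

Our second contribution is a set of lower bounds for all estimators. They show that both terms of the first rate in (2) are unavoidable, the term $N^{-2}$ up to a logarithmic factor. They match the second rate when $(NT)^{2\kappa}\ge N$. In the remaining region they show that $2\kappa$ is the largest exponent valid for every number of factors.

Several papers treat related models with growing $T$. Ma, Linton and Gao (2021) and Chen, Dolado, Gonzalo and Pan (2023) consider quantile models with time-invariant characteristics. Theorem 2 in the arXiv version of the former assumes $\kappa>2$, and reaches the observed-factor rate only for $T=o(N^{1/2})$. Xu and Fan (2025) allow time-varying characteristics through single-index loadings, and derive their refined rates for $T=O(N)$ and sieve dimension $o(N^{1/9})$. For conditional means, Chen, Roussanov and Wang (2021) obtain the observed-factor rate when $T=O(N)$. These settings and ours are not nested. The term $N^{-2}$ is an incidental parameter effect; see Galvao, Gu and Volgushev (2020) and Chiang and Wu (2026) for such effects in linear panel quantile regression.

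Our proofs build on several known ideas. Removing bias by estimating each factor of a Neumann series from different observations comes from the theory of higher-order influence functions (Robins et al., 2008; Newey and Robins, 2018). Zhang, Liu and Zhang (2026) apply that theory to quantile treatment effects. Smoothness $1/2$ appears as a root-$N$ condition in partially linear mean regression (Donald and Newey, 1994). We also use the Jacobian estimator of Powell (1991), the coarse-to-fine ordering of cascadic multigrid (Bornemann and Deuflhard, 1996), a sup-norm argument from smooth backfitting (Mammen, Linton and Nielsen, 1999), and the median device of Nemirovsky and Yudin (1983). What we add is a Newton step for the whole panel in which the Jacobian's bandwidth increases with the sieve resolution. The lower bounds use moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999). One of them correlates the design with the regression function, as in Robins et al. (2009) and Kennedy et al. (2024), and matches small configurations of observations, as in Aronow and Lopatto (2026).

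Section 2 defines the estimator, Section 3 states the upper and lower bounds, and Section 4 concludes. The appendices contain the proofs.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\int$ for the Lebesgue integral over $[0,1]^M$. An array $v=(v_t(z))$ is a function on $\Omega=\{1,\dots,T\}\times[0,1]^M$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_\nu$ refer to the uniform probability measure on $\Omega$. Functions of $z$ alone or $t$ alone are special cases, so that $\|f\|_2^2=T^{-1}\sum_t|f_t|^2$. Let $F=(f_1,\dots,f_T)'$, and let $M_T$ be the $T\times T$ centering matrix. Positive constants $c,C$ may change between lines and do not depend on $N$ or $T$.

## 2 The Multiscale QR-PCA

Fix $\tau$ and suppress it. We take $K$, $\kappa$ and the constant $C_0$ of Section 3 as known. Put
$$
\lambda=(\alpha,\beta')',\qquad s=\frac{\kappa}{2\kappa+1},\qquad \delta_n=\max\{n^{-1/2},(nT)^{-s}\}.
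$$

To explain the method, suppose pilot estimates $\hat\lambda$ and $\hat f_t$ are available, and let $\hat x_t=(1,\hat f_t')'$. Then
$$
q_t=\lambda'\hat x_t+\hat\beta'(f_t-\hat f_t)+(\beta-\hat\beta)'(f_t-\hat f_t).
$$
Without its last term, this is a linear model with $NT$ observations. An approximation error of order $(NT)^{-\kappa}$ requires about $NT$ sieve terms. A kernel estimate of the Jacobian with a small bandwidth uses too few observations for a problem of that size. However, the fine-scale components of $\lambda$ are small and tolerate a crude Jacobian. We therefore move from coarse to fine scales and widen the bandwidth along the way.

**Sieves.** Divide $[0,1]$ into $2^j$ equal cells. Let $\Phi_{jm}$ consist of the functions of $z_m$ that equal a Legendre polynomial of degree less than $\lceil\kappa\rceil$ on one cell, vanish elsewhere, and have unit norm. Let $S_j$ be the span of $\Phi_{j1},\dots,\Phi_{jM}$. The orthogonal projection onto $S_j$ is
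$$
P_jv=\sum_{m=1}^M\sum_{\phi\in\Phi_{jm}}\Big(\int\phi v\Big)\phi-(M-1)\int v. \tag{3}
$$
We call the integrals in (3) the coefficients of $v$.

**Start.** Let $j_a=\lfloor\log_2N^{1/(2\kappa+1)}\rfloor$ and $j_b=\lfloor\log_2N^{s/(2\kappa+1)}\rfloor$. In each period, let $\bar q_t$ minimize the sample check loss over $\{v\in S_{j_a}:\|v\|_\infty\le C_1\}$. The constant $C_1$ is chosen so that our assumptions imply $\|P_jq_t\|_\infty\le C_1$ for all $j$. Let $\bar\beta$ collect $K$ leading orthonormal eigenfunctions of the sample covariance operator of $\bar q_1,\dots,\bar q_T$. Set
$$
\hat f_t=\int\bar\beta\bar q_t,\qquad \bar\alpha=\frac1T\sum_t(\bar q_t-\bar\beta'\hat f_t),\qquad \hat\lambda=P_{j_b}(\bar\alpha,\bar\beta')'.
$$
This is the QR-PCA with a boundedness constraint, followed by smoothing.

**Update.** An update takes a pilot $(\hat\lambda,\hat F)$, the full histories of $n$ unused assets, and a number $\delta\in[\delta_n,1]$. Define
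$$
\hat q_t=\hat\lambda'\hat x_t,\qquad \Sigma_x=\frac1T\sum_t\hat x_t\hat x_t',\qquad \Sigma_\beta=\int\hat\beta\hat\beta',
$$
$$
j_*=\lfloor\log_2(nT)^{1/(2\kappa+1)}\rfloor,\qquad j_0=\lfloor\log_2(nT\delta^2)\rfloor,\qquad j_1=\lfloor\log_2(nT)\rfloor .
$$
Then $j_*\le j_0\le j_1$. Let $\Pi_j$ be the orthogonal projection onto
$$
V_j=\{v:\ v_t=u'\hat x_t+\hat\beta'c_t,\ \ u\in S_j^{K+1},\ \ c_1,\dots,c_T\in\mathbb R^K\}.
$$
For $j_0\le j\le j_1$, set
$$
\omega_j=\frac{2^j}{nT},\qquad h_j=\omega_j^{2/3},\qquad L_j=\lceil\log^2(e/\omega_j)\rceil,\qquad m_j=\bigg\lfloor\frac{n\,\omega_j^{1/6}}{2\sum_{k=j_0}^{j_1}L_k\omega_k^{1/6}}\bigg\rfloor .
$$
We take $L_j$ steps at level $j$, in increasing order of $j$. Number the steps $l=1,\dots,L$, and let $j(l)$ be the level of step $l$. Choose disjoint batches $I_0,\dots,I_L$ of assets with $|I_0|=\lfloor n/2\rfloor$ and $|I_l|=m_{j(l)}$.

Write $\hat e_{it}=y_{it}-\hat q_t(z_{it})$. Define $r_0\in V_{j_1}$ and self-adjoint operators $\hat A_l$ on $V_{j_1}$ by
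$$
\langle r_0,v\rangle=\frac1{|I_0|T}\sum_{i\in I_0}\sum_tv_t(z_{it})\big(\tau-1\{\hat e_{it}\le0\}\big),
$$
$$
\langle\hat A_lu,v\rangle=\frac1{|I_l|T}\sum_{i\in I_l}\sum_tu_t(z_{it})v_t(z_{it})\frac{1\{|\hat e_{it}|\le h_{j(l)}\}}{2h_{j(l)}},\qquad u,v\in V_{j_1}.
$$
With $\eta=C_0^{-2}$, compute
$$
d_l=\eta\,\Pi_{j(l)}r_{l-1},\qquad r_l=r_{l-1}-\hat A_ld_l,\qquad \check q=\hat q+\sum_{l=1}^Ld_l. \tag{4}
$$
The update returns $\tilde\lambda=(\tilde\alpha,\tilde\beta')'$, $\tilde f_t$ and $\tilde\Gamma$, where
$$
\tilde\lambda=\Sigma_x^{-1}\frac1T\sum_t\hat x_tP_{j_*}\check q_t,\qquad \tilde f_t=\hat f_t+\Sigma_\beta^{-1}\int\hat\beta\,(\check q_t-\tilde\lambda'\hat x_t),\qquad \tilde\Gamma=\int\tilde\lambda\tilde\lambda'. \tag{5}
$$

**Rounds.** A round applies the update to $G$ disjoint groups of equal size, with a common pilot. It takes the median across groups of each level-$j_*$ coefficient of $\tilde\lambda$ and of each entry of $\tilde f_t$ and $\tilde\Gamma$. It then rebuilds $\tilde\lambda$ by (3). The resulting $(\tilde\lambda,\tilde F)$ is the next pilot.

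Let $R$ be the least integer with $2^Rs^2\ge1$. Split the assets into $R+3$ equal folds, discarding remainders. Use one fold for the start and one for each of $R+2$ rounds. Let $G_1$ and $G_2$ be the least odd integers exceeding $3\log(NT)$ and $18\log(NT)/(s\log N)$, respectively. Let $n_1$ be the group size when $G=G_1$. The schedule is as follows.

| Round | $G$ | $\delta$ |
|---|---|---|
| $r=1,\dots,R$ | $G_1$ | $\max\{N^{-2^{r-1}s^2},\delta_{n_1}\}$ |
| $R+1$ | $G_2$ | $\delta_{n_1}$ |
| $R+2$ | $1$ | $\delta_N^{8/9}$ |

To normalize the output of a round, put $\tilde c=\tilde\Gamma_{\beta\beta}^{-1}\tilde\Gamma_{\beta\alpha}$, using the indicated blocks of $\tilde\Gamma$, and report
$$
\big(\tilde\alpha-\tilde\beta'\tilde c,\ \ \tilde\beta,\ \ \tilde f_t+\tilde c\big). \tag{6}
$$
The pointwise estimator $(\hat\alpha^{\rm p},\hat\beta^{\rm p},\hat f^{\rm p}_t)$ is (6) after round $R+2$. The uniform estimator $(\hat\alpha^{\rm u},\hat\beta^{\rm u},\hat f^{\rm u}_t)$ is (6) after round $R$.

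For a set $\mathcal T\subset(0,1)$ of quantile indices, we compute the uniform estimator on a grid of $O(N)$ points of $\mathcal T$. Each $\tau\in\mathcal T$ is assigned the estimate at a grid point $\tau'$ with $|\tau-\tau'|\le1/N$ and $K(\tau')=K(\tau)$. If any step is undefined, the estimators are set to zero.

## 3 Asymptotic Analysis

We give the upper bounds first and then show how close they are to the best possible.

### 3.1 Rate of Convergence

The factors are treated as nonrandom. The model may depend on $N$, while $M$, $\kappa$ and $C_0\ge1$ are fixed. The following conditions are required for all $t\le T$ and $\tau\in\mathcal T$.

**Assumption 3.1** (Data generating process).

(i) The histories $\{(y_{it},z_{it})\}_{t\le T}$ are i.i.d. across $i$ and satisfy (1).

(ii) $z_{it}$ takes values in $[0,1]^M$ and has a density $p_t$ with $C_0^{-1}\le p_t\le C_0$.

(iii) The conditional density $f_{y_t|z_t}(y|z)$ is at most $C_0$. On $|y-q_t(\tau,z)|\le C_0^{-1}$, it is at least $C_0^{-1}$ and is $C_0$-Lipschitz in $y$.

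(iv) $\sum_{t'\le T}\varrho_{tt'}\le C_0$, where $\varrho_{tt'}$ is the largest correlation between square-integrable functions of $(y_{it},z_{it})$ and $(y_{it'},z_{it'})$.

Neither density has to be continuous in $z$, and both may change with $t$. Part (ii) is a primitive condition that replaces the eigenvalue condition on the sieve in Chen (2022). Part (iv) is automatic for bounded $T$, so in the setting of that paper temporal dependence remains unrestricted. For growing $T$, it holds under $\rho$-mixing with summable coefficients, and it excludes time-invariant characteristics.

**Assumption 3.2** (Smoothness). The function $\alpha(\tau,\cdot)$ and each entry of $\beta(\tau,\cdot)$ have the form $\sum_mv_m(z_m)$. Each $v_m$ has Hölder norm of order $\kappa>0$ at most $C_0$.

By the standard properties of piecewise polynomials,
$$
\|P_jv\|_\infty\le C\min\{\|v\|_\infty,\,2^{j/2}\|v\|_2\},\qquad \|\lambda-P_j\lambda\|_\infty\le C2^{-j\kappa}. \tag{7}
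$$
Thus $\kappa$ is the approximation exponent of Chen (2022).

**Assumption 3.3** (Identification). $1\le K(\tau)\le C_0$, $|f_t(\tau)|\le C_0$ and $\int\alpha\beta=0$. The eigenvalues of $\int\beta\beta'$ and of $F'M_TF/T$ are at least $C_0^{-1}$.

These are the identification conditions of Chen (2022), written for functions instead of sieve coefficients.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, with $N\to\infty$ and $T\le N^{C_0}$.*

*(A) With probability tending to one, there are matrices $H(\tau)$ with $|H(\tau)|+|H(\tau)^{-1}|\le C$ such that, simultaneously for all $\tau\in\mathcal T$,*
$$
\|\hat\alpha^{\rm u}-\alpha\|_\infty^2+\|\hat\beta^{\rm u}-H'\beta\|_\infty^2\le C\bigg\{\Big(\frac{\log N}{NT}\Big)^{\frac{2\kappa}{2\kappa+1}}+\frac{\log^2N}{N^2}\bigg\},
$$
$$
\max_{t\le T}|\hat f_t^{\rm u}-H^{-1}f_t|^2\le C\bigg\{\frac{\log N}{N}+\Big(\frac{\log N}{NT}\Big)^{2\kappa}\bigg\}.
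$$

*(B) For each $\tau\in\mathcal T$, there is a random matrix $H$, with $|H|+|H^{-1}|\le C$ with probability tending to one, such that*
$$
\|\hat\alpha^{\rm p}-\alpha\|_2^2+\|\hat\beta^{\rm p}-H'\beta\|_2^2=O_p\Big((NT)^{-\frac{2\kappa}{2\kappa+1}}+N^{-2}\Big),
$$
$$
\frac1T\sum_t|\hat f_t^{\rm p}-H^{-1}f_t|^2=O_p\Big(N^{-1}+(NT)^{-2\kappa}\Big).
$$

*Both parts hold uniformly over the models satisfying the assumptions.*

Theorem 3.1 of Chen (2022) covers only fixed $T$. The table compares the two theorems in that case, using splines and the best sieve size in the earlier one.

| Fixed $T$ | Chen (2022) | Theorem 3.1 |
|---|---|---|
| Squared sup-norm error of $\alpha,\beta$ | $N^{-\kappa/(\kappa+1)}$ | $(\log N/N)^{2\kappa/(2\kappa+1)}$ |
| Squared factor error, uniform in $\tau$, for $\kappa\ge1/2$ | $N^{-(2\kappa+1)/(2\kappa+2)}$ | $\log N/N$ |
| Smoothness giving the factor rate $1/N$ | $\kappa>3/2$ | $\kappa\ge1/2$ |

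The earlier factor bounds also rely on Assumption 3.2(iv) of that paper. With $J$ splines, it postulates that the population quantile regression coefficients lie within $O(J^{-\kappa-1/2})$ of the factor structure. We do not assume this. For small $\kappa$ it yields a faster factor rate than ours, but Theorem 3.2 shows that this rate cannot hold under smoothness alone.

For growing $T$, the factor bound is better than what the loading rate would suggest. Passing the loading error on to the factors gives $N^{-1}+(NT)^{-2\kappa/(2\kappa+1)}$, which is of order $1/N$ only when $T$ is at least of order $N^{1/(2\kappa)}$. Part (B) needs $N$ times fewer periods.

### 3.2 Lower Bounds

Fix $\tau$ and $K$. Let $\mathcal P$ be the class of models that satisfy Assumptions 3.1–3.3 with $\mathcal T=\{\tau\}$ and $K$ factors, and whose observations are independent across $t$ as well as $i$. We allow an estimator its most favorable rotation by using the losses
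$$
\mathcal L_\beta=\min_A\|\beta-A\hat\beta\|_2^2,\qquad \mathcal L_f=\min_{A,b}\frac1T\sum_t|f_t-b-A\hat f_t|^2,
$$
where $A$ is $K\times K$ and $b\in\mathbb R^K$. Theorem 3.1 bounds both losses, because $H$ and $H^{-1}$ are bounded.

**Theorem 3.2.** *Let $C_0$ be sufficiently large and $K+2\le T\le N^{C_0}$. There is $c>0$ such that, for all large $N$ and all estimators, each of the following three events has probability at least $c$ under some member of $\mathcal P$:*
$$
\|\hat\alpha-\alpha\|_2^2\ge c\big\{(NT)^{-\frac{2\kappa}{2\kappa+1}}+(N\log T)^{-2}\big\},
$$
$$
\mathcal L_\beta\ge c\big\{(NT)^{-\frac{2\kappa}{2\kappa+1}}+(N\log T)^{-2}\big\},
$$
$$
\mathcal L_f\ge c\big\{N^{-1}+(NT)^{-2\kappa\frac{K+2}{K+1+2\kappa}}\big\}.
$$

For $T\le N^{1+1/\kappa}$, the two theorems give the exact minimax rate for $\alpha$ and $\beta$. It is the rate of Stone (1982) for one regression function and $NT$ observations. No estimator keeps that rate once $T$ is of larger order than $N^{1+1/\kappa}(\log N)^{2+1/\kappa}$. The term $N^{-2}$ therefore reflects the model and is not a defect of our method.

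For the factors, the minimax rate is $1/N$ whenever $(NT)^{2\kappa}\ge N$. For fixed $T$, this rate is attainable if and only if $\kappa\ge1/2$. When $(NT)^{2\kappa}=o(N)$, our bounds do not match. Their exponents differ by
$$
\frac{2\kappa(1-2\kappa)}{K+1+2\kappa}\le\frac1{4K+4}.
$$

## 4 Conclusion

We have obtained rates for the conditional quantile factor model that cover short and long panels and every degree of smoothness. Two gaps remain between our upper and lower bounds: a logarithmic factor in the term $N^{-2}$, and the exponent for the factors when $(NT)^{2\kappa}=o(N)$. The estimator is designed for its rates and uses substantial sample splitting. We have not studied its finite-sample behavior, its limiting distribution, or adaptation to unknown $\kappa$.

## References

Aronow, P. M., and P. Lopatto (2026): "Nearly-Minimax Variance Estimation under Rough Random Design," arXiv:2607.13170.

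Bornemann, F., and P. Deuflhard (1996): "The Cascadic Multigrid Method for Elliptic Problems," *Numerische Mathematik*, 75, 135–152.

Chen, L., J. Dolado, J. Gonzalo, and H. Pan (2023): "Estimation of Characteristics-Based Quantile Factor Models," working paper.

Chen, Q. (2022): "Robust Estimation of Conditional Factor Models," arXiv:2204.00801.

Chen, Q., N. Roussanov, and X. Wang (2021): "Semiparametric Conditional Factor Models in Asset Pricing," arXiv:2112.07121.

Chiang, H., and W. B. Wu (2026): "Bias Correction and Inference for Panel Quantile Regression," arXiv:2610.36443.

Connor, G., M. Hagmann, and O. Linton (2012): "Efficient Semiparametric Estimation of the Fama–French Model and Extensions," *Econometrica*, 80, 713–754.

Donald, S., and W. Newey (1994): "Series Estimation of Semilinear Models," *Journal of Multivariate Analysis*, 50, 30–40.

Galvao, A., J. Gu, and S. Volgushev (2020): "On the Unbiased Asymptotic Normality of Quantile Regression with Fixed Effects," *Journal of Econometrics*, 218, 178–215.

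Kelly, B., S. Pruitt, and Y. Su (2019): "Characteristics Are Covariances: A Unified Model of Risk and Return," *Journal of Financial Economics*, 134, 501–524.

Kennedy, E., S. Balakrishnan, J. Robins, and L. Wasserman (2024): "Minimax Rates for Heterogeneous Causal Effect Estimation," *Annals of Statistics*, 52, 793–816.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Ma, S., O. Linton, and J. Gao (2021): "Estimation and Inference in Semiparametric Quantile Factor Models," *Journal of Econometrics*, 222, 295–323; arXiv:1708.09507.

Mammen, E., O. Linton, and J. Nielsen (1999): "The Existence and Asymptotic Properties of a Backfitting Projection Algorithm under Weak Conditions," *Annals of Statistics*, 27, 1443–1490.

Nemirovsky, A., and D. Yudin (1983): *Problem Complexity and Method Efficiency in Optimization*, Wiley.

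Newey, W., and J. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Powell, J. (1991): "Estimation of Monotonic Regression Models under Quantile Restrictions," in *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Stone, C. (1982): "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040–1053.

Tsybakov, A. (2009): *Introduction to Nonparametric Estimation*, Springer.

Xu, R., and Q. Fan (2025): "Single-Index Quantile Factor Model with Observed Characteristics," arXiv:2506.19586.

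Zhang, Y., L. Liu, and Z. Zhang (2026): "Higher-Order Debiased Estimators for General Treatment Models," arXiv:2606.01706.

## Appendix A – Proof of Theorem 3.1

### A.1 Proof of Theorem 3.1

Throughout, $N$ is large and constants depend only on $C_0$, $M$ and $\kappa$. Call $(\hat\lambda,\hat F)$ a *$\delta$-pilot* if, with $\Delta=q-\hat q$,
$$
\|\hat\lambda\|_\infty+\|\hat f\|_\infty+|\Sigma_x^{-1}|+|\Sigma_\beta^{-1}|\le C,\qquad \|\Delta\|_\infty\le C\delta. \tag{A.1}
$$
Lemma A.1 attaches to such a pilot an equivalent parametrization $(\lambda^\circ,F^\circ)$ of the true model, given by a matrix $H$ and a vector $c^\circ$. Put $\Gamma^\circ=\int\lambda^\circ\lambda^{\circ\prime}$.

Different folds are independent, so in each round we condition on the pilot. Constants may increase from round to round, but the number of rounds is fixed. The level $j_*$ is at least $j_b$ and never decreases between rounds, so every pilot has loadings in the current $S_{j_*}$.

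We use the following fact about medians. Suppose each of $G$ independent errors exceeds a given bound in absolute value with probability at most $\pi$. A union bound over the subsets containing at least half of them gives
$$
P(\text{the median exceeds the bound in absolute value})\le(4\pi)^{G/2}. \tag{A.2}
$$
Also, since $s\le\min\{\kappa,1/2\}\le2s$,
$$
\delta_n^2+(nT)^{-\kappa}+(nT)^{-1/2}\le C\min\big\{(nT)^{-s}+n^{-1},\ \ n^{-1/2}+(nT)^{-\kappa}\big\}. \tag{A.3}
$$

**(A)** By Lemma A.2, with probability tending to one the start is an $N^{-s^2}$-pilot at every grid point.

Suppose a round $r\le R$ begins with $\delta$-pilots. Apply Markov's inequality to the bounds in Lemma A.6(i) and (iii), with $\pi=1/(4e^2)$. By (A.2), each median violates its bound with probability at most $e^{-G_1}\le(NT)^{-3}$. There are $O(NT)$ medians at each of $O(N)$ grid points. Moreover, $\sum_{\phi\in\Phi_{jm}}\|\phi\|_1|\phi(z)|\le C$. Hence, by (3) and (7), with probability tending to one the output satisfies
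$$
\begin{aligned}
\|\tilde\lambda-\lambda^\circ\|_\infty&\le C\{\delta^2+(n_1T)^{-s}\},\\
\|\tilde f-f^\circ\|_\infty&\le C\{\delta^2+(n_1T)^{-\kappa}+n_1^{-1/2}\},\\
|\tilde\Gamma-\Gamma^\circ|&\le C\{\delta^2+(n_1T)^{-\kappa}+(n_1T)^{-1/2}\}
\end{aligned}\tag{A.4}
$$
at every grid point. The pair $(\lambda^\circ,F^\circ)$ satisfies the first part of (A.1), so the output is a $\max\{\delta^2,\delta_{n_1}\}$-pilot. By induction, (A.4) holds in round $R$, where $\delta=\delta_{n_1}$.

Since $\int\alpha\beta=0$, we have $c^\circ=(\Gamma^\circ_{\beta\beta})^{-1}\Gamma^\circ_{\beta\alpha}$. Thus $|\tilde c-c^\circ|\le C|\tilde\Gamma-\Gamma^\circ|$ whenever the right side is small. The errors of (6) are $\tilde\beta-H'\beta=\tilde\beta-\beta^\circ$ and
$$
\begin{aligned}
\tilde\alpha-\tilde\beta'\tilde c-\alpha&=(\tilde\alpha-\alpha^\circ)-(\tilde\beta-\beta^\circ)'\tilde c-\beta^{\circ\prime}(\tilde c-c^\circ),\\
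\tilde f_t+\tilde c-H^{-1}f_t&=(\tilde f_t-f_t^\circ)+(\tilde c-c^\circ).
\end{aligned}\tag{A.5}
$$
As $n_1\ge cN/\log N$, (A.3)–(A.5) prove (A) on the grid.

Now let $\tau$ be assigned to the grid point $\tau'$. Assumption 3.1(iii) gives $\|q(\tau)-q(\tau')\|_\infty\le C_0/N$. The true parameters at $\tau'$, rotated by $H(\tau')$, therefore form a $1/N$-pilot at $\tau$. Lemma A.1 supplies $H(\tau)$ and a parametrization at $\tau$ within $C/N$ of them. Its vector $c^\circ$ is $O(1/N)$, because $\int\alpha(\tau')\beta(\tau')=0$. So moving from $\tau'$ to $\tau$ adds at most $C/N$ to each error. This proves (A).

**(B)** Apply the preceding argument at the given $\tau$. With probability tending to one, round $R+1$ begins with a $\delta_{n_1}$-pilot. Its groups have size of order $N$, because $G_2$ is bounded, and $\delta_{n_1}^2=o(\delta_N)$.

By Lemma A.6(i), the root mean squared error in one group is at most $C\delta_N\|\phi\|_1$ for a coefficient and $C\delta_N$ for a factor. By Chebyshev's inequality and (A.2), the error of a median exceeds $u$ times this bound with probability at most $(2/u)^{G_2}$.

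Take $u=\delta_N^{-1/9}\ge N^{s/9}$. The probability is then at most $C(NT)^{-2}$, so the output is a $\delta_N^{8/9}$-pilot with probability tending to one. Since $G_2>4$, the same tail bound also gives
$$
E\|\tilde\lambda-\lambda^\circ\|_4^4+E\|\tilde f-f^\circ\|_4^4\le C\delta_N^4 .
$$
The pilot of round $R+2$ therefore has $\|\Delta\|_4=O_p(\delta_N)$.

In that last round $\delta^{9/4}=\delta_N^2$, so the quantity $b_2$ in (A.9) is $O_p(\delta_N^2+(NT)^{-\kappa})$. Lemma A.6(ii) and (iii), together with (A.3) and (A.5), prove (B). ∎

### A.2 Auxiliary Lemmas

**Lemma A.1.** *For a $\delta$-pilot with $\delta\to0$, put*
$$
\lambda^\circ=\Sigma_x^{-1}\frac1T\sum_t\hat x_tq_t,\qquad H=F'M_T\hat F(\hat F'M_T\hat F)^{-1}.
$$
*Then $|H|+|H^{-1}|\le C$. For a vector $c^\circ$ with $|c^\circ|\le C$, and $f_t^\circ=H^{-1}f_t-c^\circ$,*
$$
\beta^\circ=H'\beta,\qquad\alpha^\circ=\alpha+\beta^{\circ\prime}c^\circ,\qquad q_t=\alpha^\circ+\beta^{\circ\prime}f_t^\circ .
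$$
*Moreover, $\|\lambda^\circ-\hat\lambda\|_\nu+\|f^\circ-\hat f\|_\nu\le C\|\Delta\|_\nu$ for $\nu\in\{2,\infty\}$.*

*Proof.* The vector $\lambda^\circ$ holds the coefficients of the time series regression of $q_t$ on $(1,\hat f_t')'$. Hence $\beta^\circ=H'\beta$, and $H$ is bounded by (A.1). We have $\lambda^\circ-\hat\lambda=\Sigma_x^{-1}T^{-1}\sum_t\hat x_t\Delta_t$, which gives the bound on $\lambda^\circ-\hat\lambda$. In particular $H'(\int\beta\beta')H=\Sigma_\beta+o(1)$, so $H^{-1}$ is bounded.

The formulas for $\alpha^\circ$ and $q_t$ hold with $c^\circ=T^{-1}\sum_t(H^{-1}f_t-\hat f_t)$. Finally,
$$
\beta^{\circ\prime}(f_t^\circ-\hat f_t)=\Delta_t-(\lambda^\circ-\hat\lambda)'\hat x_t. \tag{A.6}
$$
Multiplying by $\beta^\circ$ and integrating gives the bound on $f^\circ-\hat f$. ∎

**Lemma A.2.** *With probability tending to one, the start is an $N^{-s^2}$-pilot at every grid point.*

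*Proof.* Let $\rho_\tau(u)=u(\tau-1\{u\le0\})$. For $\|v\|_\infty\le C_1$,
$$
E\big[\rho_\tau(y_{it}-v(z_{it}))-\rho_\tau(y_{it}-q_t(z_{it}))\big]=\int p_t(z)\int_0^{v(z)-q_t(z)}\{F_{y_t|z_t}(q_t(z)+u\,|\,z)-\tau\}\,du\,dz .
$$
By Assumption 3.1, this lies between $c\int(v-q_t)^2$ and $C\int(v-q_t)^2$.

Let $D_t$ be the supremum, over the constraint set, of the absolute centered sample mean of $\rho_\tau(y_{it}-v(z_{it}))-\rho_\tau(y_{it})$. Symmetrization, contraction and Cauchy–Schwarz give $ED_t\le C(2^{j_a}/N)^{1/2}\le CN^{-s}$. The summands are bounded by $C_1$. The bounded differences inequality thus gives $D_t\le CN^{-s}$, except with probability $\exp(-cN^{1/(2\kappa+1)})$. Comparing $\bar q_t$ with $P_{j_a}q_t$ and taking a union bound, we obtain $\int(\bar q_t-q_t)^2\le CN^{-s}$ for all $t$ and all grid points.

The covariance operator of $q_1,\dots,q_T$ has range $\operatorname{span}(\beta)$, and its $K$ nonzero eigenvalues are bounded below. That of $\bar q_1,\dots,\bar q_T$ differs from it by $O(N^{-s/2})$. The Davis–Kahan theorem gives $\|\bar\beta-H_0'\beta\|_2\le CN^{-s/2}$ for a matrix $H_0$, and then $H_0'(\int\beta\beta')H_0=I+O(N^{-s/2})$. Using $\int\alpha\beta=0$, we find
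$$
\max_t|\hat f_t-H_0^{-1}f_t|+\|\bar\alpha-\alpha\|_2\le CN^{-s/2}.
$$
By (7), the sup-norm distance from $\hat\lambda$ to $(\alpha,\beta'H_0)'$ is at most $C(2^{j_b/2}N^{-s/2}+2^{-j_b\kappa})\le CN^{-s^2}$. This implies (A.1). ∎

The remaining lemmas concern one update. Its pilot is a fixed $\delta$-pilot with $\hat\lambda\in S_{j_*}^{K+1}$ and $\delta_n\le\delta\to0$. For $j_0\le j\le j_1$, the definitions give
$$
T\le2^{j+1},\qquad 2^{-j\kappa}\le C\delta,\qquad\delta^2\le2\omega_j,\qquad\sum_jL_j\omega_j^{1/12}\le C,\qquad m_j\ge cn\omega_j^{1/6}. \tag{A.7}
$$
A function on $\Omega$ also denotes the operator of multiplication by that function.

**Lemma A.3.** *Let $j_0\le j\le j_1$ and $\nu\in\{2,\infty\}$.*

*(i) $\|\Pi_jv\|_\nu\le C\|v\|_\nu$ for all $v$. Every orthonormal basis $\{v^k\}$ of $V_j$ satisfies $\sum_k(v^k)^2\le C2^j$ pointwise.*

*(ii) If $c\le g\le C_0^2$ on $\Omega$, there is a constant $\theta<1$ such that, for $v\in V_j$ and $l\ge0$,*
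$$
\|(I-\eta\Pi_jg)^lv\|_\nu\le C\theta^l\|v\|_\nu,\qquad\|v\|_\nu\le C\|\Pi_jgv\|_\nu .
$$

*Proof.* (i) Let $P_x$ project functions of $t$ onto the span of the entries of $\hat x_t$. Let $P_\beta$ and $P_c$ project functions of $z$ onto $\operatorname{span}(\hat\beta)$ and the constants. Since $\operatorname{span}(\hat\beta)\subset S_j$,
$$
\Pi_j=P_x\otimes P_j+(I-P_x)\otimes P_\beta=\sum_{m=0}^MQ_m-Q .
$$
Here $Q_0=I\otimes P_\beta$ and $Q=P_x\otimes\{(M-1)P_c+P_\beta\}$. For $m\ge1$, $Q_m$ is the tensor product of $P_x$ and the projection onto $\operatorname{span}(\Phi_{jm})$. Each $Q_m$ is an orthogonal projection onto a subspace $W_m$ of $V_j$.

A $0$-block is a subset of $\Omega$ obtained by fixing $t$. For $m\ge1$, an $m$-block is obtained by restricting $z_m$ to one cell. Let $\mathsf E_m$ denote averaging over $m$-blocks. By (A.1),
$$
|Q_mv|\le C\,\mathsf E_m|v|,\qquad|Qv|\le C\|v\|_1. \tag{A.8}
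$$
This bounds $\Pi_j$ in sup norm. Blocks have measure $1/T$ or $2^{-j}$, so (A.7) and (A.8) also give $\|v\|_\infty\le C2^{j/2}\|v\|_2$ on $V_j$. That is equivalent to the claim about bases.

(ii) Put $v^{(l)}=(I-\eta\Pi_jg)^lv$ and $\theta_0=\max\{1-\eta c,1/2\}$. On $V_j$, the operator $I-\eta\Pi_jg$ is self-adjoint with spectrum in $[0,\theta_0]$. Hence $\|v^{(l)}\|_2\le\theta_0^l\|v\|_2$. Next,
$$
Q_mv^{(l+1)}=(I-\eta Q_mg)Q_mv^{(l)}-\eta Q_mg\Big(\sum_{m'\ne m}Q_{m'}-Q\Big)v^{(l)}.
$$
For $m\ne m'$, we have $\mathsf E_m\mathsf E_{m'}|u|=\|u\|_1$. By (A.8), the last term is therefore at most $C\theta_0^l\|v\|_2$ in sup norm.

On $W_m$, the norm $[w]_m=\|\mathsf E_mw^2\|_\infty^{1/2}$ is equivalent to $\|w\|_\infty$, again by (A.8). The operator $I-\eta Q_mg$ acts on $W_m$ separately in each $m$-block, so it contracts $[\cdot]_m$ by the factor $\theta_0$. It follows that
$$
[Q_mv^{(l)}]_m\le C(l+1)\theta_0^l\|v\|_\infty .
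$$
Since $v^{(l)}=\sum_mQ_mv^{(l)}-Qv^{(l)}$, the first claim holds for any fixed $\theta\in(\theta_0,1)$. The second follows from $v=\eta\sum_{l\ge0}(I-\eta\Pi_jg)^l\,\Pi_jgv$. ∎

We next define the population version of (4). With the distribution function and density evaluated conditionally on $z$, let $g$, $g_j$ and $\bar r_0$ be the functions on $\Omega$ whose values at $(t,z)$ are
$$
g=p_tf_{y_t|z_t}(\hat q_t),\qquad g_j=p_t\frac{F_{y_t|z_t}(\hat q_t+h_j)-F_{y_t|z_t}(\hat q_t-h_j)}{2h_j},\qquad \bar r_0=p_t\{\tau-F_{y_t|z_t}(\hat q_t)\}.
$$
For $u,v\in V_{j_1}$, we have $E\langle r_0,v\rangle=\langle\bar r_0,v\rangle$ and $E\langle\hat A_lu,v\rangle=\langle g_{j(l)}u,v\rangle$. Since $\|\Delta\|_\infty\to0$ and $h_j\le1$, Assumption 3.1 gives
$$
c\le g,\,g_j\le C_0^2,\qquad|g_j-g|\le Ch_j,\qquad|\bar r_0-g\Delta|\le C\Delta^2.
$$
Set $\bar d_l=\eta\Pi_{j(l)}\bar r_{l-1}$ and $\bar r_l=\bar r_{l-1}-g_{j(l)}\bar d_l$. Then $\check q-q=\mathcal B+Z$, where
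$$
\mathcal B=\sum_l\bar d_l-\Delta,\qquad Z=\sum_l(d_l-\bar d_l).
$$
For $\nu\in\{2,\infty\}$, define
$$
b_\nu=\|\Delta\|_{2\nu}^2+\delta^{9/4}+(nT)^{-\kappa},\qquad\text{so that}\quad b_2\le b_\infty\le C\{\delta^2+(nT)^{-\kappa}\}. \tag{A.9}
$$

**Lemma A.4.** *$\|\mathcal B\|_\nu\le Cb_\nu$ for $\nu\in\{2,\infty\}$, and $\max_l\|\bar d_l\|_\infty\le C\delta$.*

*Proof.* By (A.6),
$$
\Delta_t=(\lambda^\circ-\hat\lambda)'\hat x_t+\hat\beta'(f_t^\circ-\hat f_t)+(\beta^\circ-\hat\beta)'(f_t^\circ-\hat f_t).
$$
Replacing $\lambda^\circ$ by $P_j\lambda^\circ$ in the first term and dropping the last term gives an element of $V_j$. The last term is the inner product of a function of $z$ and a function of $t$, so its norm is at most $C\|\Delta\|_\nu^2$ by Lemma A.1. With (7) and Lemma A.3(i), this yields
$$
\|(I-\Pi_j)\Delta\|_\nu\le C\big(2^{-j\kappa}+\|\Delta\|_{2\nu}^2\big). \tag{A.10}
$$

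Let $\bar r^{[j]}$ be the population residual after the last step of level $j$, with $\bar r^{[j_0-1]}=\bar r_0$. Let $U^{[j]}$ be the sum of the $\bar d_l$ of level $j$. Put
$$
a_j=\|\bar r^{[j]}\|_\nu,\qquad\sigma_j=\|\Delta\|_{2\nu}^2+\sum_{k=j_0}^jh_ka_{k-1},\qquad\Delta^{[j]}=\Delta-\sum_{k=j_0}^jU^{[k]}.
$$
Each step of level $j$ multiplies the projected residual $\Pi_j\bar r$ by $I-\eta\Pi_jg_j$. Lemma A.3 therefore gives
$$
\sum_{l:\,j(l)=j}\|\bar d_l\|_\nu\le Ca_{j-1},\qquad\|\Pi_j\bar r^{[j]}\|_\nu\le C\theta^{L_j}a_{j-1}\le Ch_ja_{j-1}. \tag{A.11}
$$
Consequently the function
$$
e^{[j]}=\bar r^{[j]}-g\Delta^{[j]}=(\bar r_0-g\Delta)+\sum_{k=j_0}^j(g-g_k)U^{[k]}
$$
has $\|e^{[j]}\|_\nu\le C\sigma_j$. The spaces $V_j$ are nested, so $(I-\Pi_j)\Delta^{[j]}=(I-\Pi_j)\Delta$. Hence
$$
\Pi_jg\Pi_j\Delta^{[j]}=\Pi_j\bar r^{[j]}-\Pi_je^{[j]}-\Pi_jg(I-\Pi_j)\Delta .
$$
By (A.10), (A.11) and Lemma A.3,
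$$
\|\Delta^{[j]}\|_\nu+a_j\le C(2^{-j\kappa}+\sigma_j). \tag{A.12}
$$

It follows that $\sigma_{j+1}\le(1+Ch_{j+1})\sigma_j+Ch_{j+1}2^{-j\kappa}$. Also $\sum_jh_j\le C$ and $h_{j_0}a_{j_0-1}\le C\delta^{7/3}$. Iterating,
$$
\sigma_{j_1}\le C\Big(\|\Delta\|_{2\nu}^2+\delta^{7/3}+\sum_{j=j_0}^{j_1}h_j2^{-j\kappa}\Big).
$$
If $\kappa<2/3$, the terms of the last sum increase geometrically, and the sum is at most $C(nT)^{-\kappa}$. If $\kappa\ge2/3$, they are nonincreasing, and the sum is at most $C\delta^{7/3}\log(1/\delta)\le C\delta^{9/4}$. Thus $\sigma_{j_1}\le Cb_\nu$.

Since $\mathcal B=-\Delta^{[j_1]}$, (A.12) proves the first claim. For $\nu=\infty$, it also gives $a_j\le C\delta$, and then (A.11) proves the second. ∎

**Lemma A.5.** *For every nonrandom $\psi\in L_2(\Omega)$, $E\langle\psi,Z\rangle^2\le C\|\psi\|_2^2/(nT)$.*

*Proof.* Assumption 3.1(i) and (iv) imply that, for square-integrable functions $\xi_t$,
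$$
\operatorname{Var}\Big(\frac1{|I|T}\sum_{i\in I}\sum_t\xi_t(y_{it},z_{it})\Big)\le\frac{C_0}{|I|T^2}\sum_tE\xi_t^2 .
$$
Hence, for fixed $u,v\in V_{j_1}$ and $j=j(l)$,
$$
\operatorname{Var}\langle r_0,v\rangle\le\frac{C\|v\|_2^2}{nT},\qquad\operatorname{Var}\langle\hat A_lu,v\rangle\le\frac{C\|uv\|_2^2}{m_jTh_j}\le\frac{C\|uv\|_2^2}{nT\omega_j^{5/6}}. \tag{A.13}
$$
Sum the second bound over an orthonormal basis of $V_j$. Lemma A.3(i) and $|g_j-g|\le Ch_j$ then give
$$
\big(E\|\Pi_j(\hat A_l-g)u\|_2^2\big)^{1/2}\le C\omega_j^{1/12}\|u\|_2. \tag{A.14}
$$

Define a backward recursion by
$$
\gamma_L=0,\qquad\gamma_{l-1}=\gamma_l+\eta\Pi_{j(l)}(\psi-\hat A_l\gamma_l).
$$
The function $\gamma_l$ depends only on the batches $I_{l+1},\dots,I_L$. We first bound its size. Let $\gamma^*\in V_{j_1}$ solve $\Pi_{j_1}g\gamma^*=\Pi_{j_1}\psi$, so that $\|\gamma^*\|_2\le C\|\psi\|_2$. With $j=j(l)$,
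$$
\gamma_{l-1}-\gamma^*=(I-\eta\Pi_jg)(\gamma_l-\gamma^*)-\eta\Pi_j(\hat A_l-g)\gamma_l.
$$
The norm $\|u\|_g=\langle gu,u\rangle^{1/2}$ is equivalent to $\|u\|_2$. Because $\eta g\le1$,
$$
\|(I-\eta\Pi_jg)u\|_g^2=\|u\|_g^2-2\eta\|\Pi_jgu\|_2^2+\eta^2\|\Pi_jgu\|_g^2\le\|u\|_g^2 .
$$
Put $\Xi_l=(E\|\gamma_l-\gamma^*\|_g^2)^{1/2}+\|\gamma^*\|_g$. Applying (A.14) conditionally on $\gamma_l$ gives $\Xi_{l-1}\le(1+C\omega_{j(l)}^{1/12})\Xi_l$. By (A.7), the product of these factors is bounded. Therefore
$$
\max_lE\|\gamma_l\|_2^2\le C\|\psi\|_2^2. \tag{A.15}
$$

Self-adjointness gives the two identities
$$
\begin{aligned}
\langle\gamma_{l-1},r_{l-1}\rangle&=\langle\gamma_l,r_l\rangle+\langle\psi,d_l\rangle,\\
\langle\gamma_{l-1},\bar r_{l-1}\rangle&=\langle\gamma_l,\bar r_l\rangle+\langle\psi,\bar d_l\rangle-\langle\gamma_l,(\hat A_l-g_{j(l)})\bar d_l\rangle .
\end{aligned}
$$
Summing over $l$ and subtracting,
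$$
\langle\psi,Z\rangle=\langle\gamma_0,r_0-\bar r_0\rangle-\sum_{l=1}^L\langle\gamma_l,(\hat A_l-g_{j(l)})\bar d_l\rangle .
$$
The term with index $l\ge0$ depends only on $I_l,\dots,I_L$, and has mean zero given $I_{l+1},\dots,I_L$. The terms are therefore uncorrelated. By (A.13), (A.15) and Lemma A.4,
$$
E\langle\psi,Z\rangle^2\le\frac{C\|\psi\|_2^2}{nT}\Big(1+\sum_jL_j\delta^2\omega_j^{-5/6}\Big).
$$
By (A.7), the last sum is at most $2\sum_jL_j\omega_j^{1/6}\le C$. ∎

**Lemma A.6.** *The output (5) of one update satisfies the following bounds.*

*(i) For $\phi\in\{1\}\cup\bigcup_m\Phi_{j_*m}$ and $t\le T$,*
$$
E\Big|\int\phi(\tilde\lambda-\lambda^\circ)\Big|^2\le C\|\phi\|_1^2\{b_\infty^2+(nT)^{-2s}\},\qquad E|\tilde f_t-f_t^\circ|^2\le C(b_\infty^2+n^{-1}).
$$

*(ii) $E\|\tilde\lambda-\lambda^\circ\|_2^2\le C\{b_2^2+(nT)^{-2s}\}$ and $E\|\tilde f-f^\circ\|_2^2\le C(b_2^2+n^{-1})$.*

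*(iii) $E|\tilde\Gamma-\Gamma^\circ|\le C\{b_2+(nT)^{-1/2}+(nT)^{-2s}\}$.*

*Proof.* The maps from $\check q$ to $\tilde\lambda$ and $\tilde f$ are affine. Their linear parts are bounded in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. At $\check q=q$, they return $P_{j_*}\lambda^\circ$ and
$$
f_t^\circ+\Sigma_\beta^{-1}\Big(\int\hat\beta(\beta^\circ-\hat\beta)'\Big)(f_t^\circ-\hat f_t),
$$
where we used $\hat\beta\in S_{j_*}^K$. The last term has norm at most $C\|\Delta\|_\nu^2\le Cb_\nu$. By Lemma A.4, $\mathcal B$ contributes at most a further $Cb_\nu$ to each output.

The contribution of $Z$ to an entry of $\int\phi\tilde\lambda$ is $\langle\psi,Z\rangle$ with $\|\psi\|_2\le C\|\phi\|_2$. Its contribution to an entry of $\tilde f_t$ has the same form, with $\|\psi\|_2^2\le CT$. By Lemma A.5, their second moments are at most $C\|\phi\|_2^2/(nT)$ and $C/n$.

The functions in (i) have $\|\phi\|_2^2\le C2^{j_*}\|\phi\|_1^2$. Also $\dim S_{j_*}\le C2^{j_*}$ and $2^{j_*}/(nT)+2^{-2j_*\kappa}\le C(nT)^{-2s}$. Parts (i) and (ii) follow.

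For (iii), put $\lambda^*=P_{j_*}\lambda^\circ$ and $e=\tilde\lambda-\lambda^*$. Then
$$
\tilde\Gamma-\Gamma^\circ=\int(e\lambda^{*\prime}+\lambda^*e')+\int ee'-\int(\lambda^\circ-\lambda^*)(\lambda^\circ-\lambda^*)'.
$$
The first integral has expected norm at most $C\{b_2+(nT)^{-1/2}\}$. The other two have expected norm at most $C\{b_2^2+(nT)^{-2s}\}$. ∎

## Appendix B – Proof of Theorem 3.2

### B.1 Proof of Theorem 3.2

It suffices to prove each term of each bound separately.

Divide the periods into $K+2$ classes, each of size at least $\lfloor T/(K+2)\rfloor$. Let $f_t^0$ be the unit vector $e_k$ in class $k\le K$, zero in class $K+1$, and $(K+1)^{-1}\sum_{k\le K}e_k$ in class $K+2$. Put $q_t^0=\beta^{0\prime}f_t^0$. In Steps 1 and 2, the design is uniform and $\beta^0(z)=(1,z_1,\dots,z_1^{K-1})'$.

Fix a smooth $\Lambda$ that is compactly supported in $(-\tau,1-\tau)$ and equals one near zero. For a uniformly small $\mu_t(z)$, let $y_{it}-q_t^0(z_{it})$ have conditional distribution function
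$$
\tau+v-\mu_t(z)\Lambda(v),\qquad-\tau\le v\le1-\tau. \tag{B.1}
$$
The conditional $\tau$th quantile of $y_{it}$ is then $q_t^0+\mu_t$, and Assumption 3.1(iii) holds. The Kullback–Leibler divergence between the conditional laws with values $\mu$ and $\mu'$ is at most $C(\mu-\mu')^2$.

In our submodels for $\beta$, the loadings are known on $\{z_1>1/2\}$. In those for $F$, the factors are known in the first $K+1$ classes. Lemma B.1, applied to $\beta$ or to $(1,f_t')'$, shows that we may therefore use squared error without rotation in place of $\mathcal L_\beta$ or $\mathcal L_f$.

**Step 1: the terms $(NT)^{-2s}$ and $N^{-1}$.** We use the following standard consequence of Lemma 2.9 and Theorems 2.2 and 2.5 of Tsybakov (2009). Consider models indexed by $\epsilon\in\{0,1\}^m$ whose parameters have squared distance at least $\varsigma^2$ times the Hamming distance. Suppose all pairwise divergences are at most $c_*m$, for a small absolute constant $c_*$. Then every estimator has squared error at least $\varsigma^2m/32$, with probability at least $c$, in one of the models.

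Choose a smooth $\chi\ne0$ that is compactly supported in $(0,1/2)$ and orthogonal to the polynomials of degree less than $K$. For an even $J$ of order $(NT)^{1/(2\kappa+1)}$, put
$$
v_\epsilon(z)=cJ^{-\kappa}\sum_{0\le k<J/2}\epsilon_k\chi(Jz_1-k).
$$
The choice $\mu_t=v_\epsilon$ gives $\alpha=v_\epsilon$ and $\beta=\beta^0$. The choice $\mu_t=v_\epsilon f_{t1}^0$ gives $\alpha=0$ and $\beta=\beta^0+v_\epsilon e_1$. Both families lie in $\mathcal P$. Their divergences are at most $Cc^2NTJ^{-2\kappa}\le c_*J/2$ for small $c$, and $\varsigma^2$ is of order $J^{-2\kappa-1}$. This gives the term $(NT)^{-2s}$ for both $\alpha$ and $\beta$.

Next let $\mu_t=cN^{-1/2}\epsilon_t$ in class $K+2$ and $\mu_t=0$ elsewhere. As $\beta_1^0=1$, this shifts $f_{t1}$ by $\mu_t$. Here $m$ is of order $T$, $\varsigma^2=c^2/(NT)$, and the divergences are at most $Cc^2m$. This gives the term $N^{-1}$.

**Step 2: the term $(N\log T)^{-2}$.** Let $m=\lceil\log(4T)\rceil$ and $\ell=c(mN)^{-1/2}$, so that $m\ell\to0$. Let $\Lambda_1$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. Put $\zeta_{tk}=1$ for the bound on $\alpha$, and $\zeta_{tk}=f_{t1}^0+k\ell$ for the bound on $\beta$. For $0\le u\le m\ell$, replace (B.1) in period $t$ by
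$$
\tau+v-u\Lambda(v)-\ell^2\chi(z_1)\sum_{k=0}^m(-1)^k\zeta_{tk}\Lambda_1(v/\ell-k).
$$
The corresponding density $\pi_u$ is $1+o(1)$ on its support, and its derivative in $v$ is bounded there.

When $u=k\ell$, the conditional $\tau$th quantile of $y_{it}$ is exactly
$$
q_t^0(z)+k\ell+(-1)^k\ell^2\zeta_{tk}\chi(z_1).
$$
Take $u=k_t\ell$ in period $t$, with all $k_t$ even or all $k_t$ odd. This defines a model in $\mathcal P$ with $f_t=f_t^0+k_t\ell e_1$. According to the choice of $\zeta_{tk}$, it has $\alpha=\pm\ell^2\chi$ or $\beta_1=1\pm\ell^2\chi$. The sign is determined by the parity.

Draw the $k_t$ independently from the binomial $(m,1/2)$ law, conditioned to be even under one prior and odd under the other. In one period, the two mixture densities differ by
$$
2^{1-m}\sum_{k=0}^m(-1)^k\binom mk\pi_{k\ell}^{\otimes N}.
$$
This is an $m$th finite difference, so its $L_1$ norm is at most $2^{1-m}\ell^m\sup_u\|\partial_u^m\pi_u^{\otimes N}\|_{L_1}$.

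The density $\pi_u$ is affine in $u$. The score $\mathsf s_i=-\Lambda'/\pi_u$ of observation $i$ is bounded and has mean zero. Hence
$$
\partial_u^m\pi_u^{\otimes N}=m!\,\pi_u^{\otimes N}\sum_{|I|=m}\ \prod_{i\in I}\mathsf s_i,
$$
and the products for distinct sets $I$ are orthogonal. By Cauchy–Schwarz,
$$
\|\partial_u^m\pi_u^{\otimes N}\|_{L_1}\le C^mm!\binom Nm^{1/2}\le(C\sqrt{mN})^m .
$$
For small $c$, the total variation distance is at most $e^{-m}$ in one period, and at most $Te^{-m}\le1/4$ for the panel. The two parameter values have squared distance of order $\ell^4$, which is of order $(N\log T)^{-2}$. The claim follows by reduction to testing the two mixtures.

**Step 3: the remaining term for the factors.** For $\kappa\ge1/2$ this term is at most $1/N$, so assume $\kappa<1/2$. Replace $\beta_1^0$ by the tent function $\max\{0,1-|4z_1-1|\}$.

Let $h$ be small, with $1/h$ a multiple of four, and put $D=1/(2h)$. Consider the nodes $bh$ for $0\le b\le D$, and let $B_b(z)=\max\{0,1-|z_1/h-b|\}$. For $1\le b\le D$, cell $b$ is $[(b-1)h,bh)$. Its twin is its translate by $1/2$.

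Attach to the nodes independent pairs $(w_b,u_b)$ of vectors in $\mathbb R^{K+2}$, with $w_b\in[3/4,5/4]^{K+2}$ and $u_b$ bounded. In the periods of class $k$, give $z$ the density $w_{k,b-1}w_{kb}$ when $z_1$ is in cell $b$, and $2-w_{k,b-1}w_{kb}$ when $z_1$ is in its twin. This density integrates to one and lies in $[7/16,25/16]$. In the same periods, use (B.1) with
$$
\mu^{(k)}=h^\kappa\sum_{b<D}u_{kb}B_b .
$$
These functions have bounded Hölder norms of order $\kappa$ and vanish on the twins.

Put $\bar u_b=(K+1)^{-1}\sum_{k\le K+1}u_{kb}$. For a small constant $\varepsilon>0$ and $a\in\{0,1\}$, prior $a$ will satisfy
$$
u_{K+2,b}=\bar u_b+a\varepsilon\big\{\beta_1^0(bh)+h^\kappa(u_{1b}-u_{K+1,b})\big\}.
$$
Since $\sum_{b<D}\beta_1^0(bh)B_b=\beta_1^0$, model (1) then holds with
$$
\alpha=\mu^{(K+1)},\qquad\beta_k=\beta_k^0+\mu^{(k)}-\mu^{(K+1)},\qquad f_t=f_t^0+a\varepsilon h^\kappa e_1\,1\{t\text{ is in class }K+2\}.
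$$
Imposing $\int\alpha\beta=0$ shifts all factors by a common vector of size $O(h^\kappa)$, which does not change $\mathcal L_f$. After this normalization, both priors are supported on $\mathcal P$.

By Lemma B.2, we can choose the priors so that each $w_b$ has the same law under both, and each $(w_b,w_b\circ u_b)$ has the same moments up to degree $K+1$. Here $\circ$ is the entrywise product.

Give each of the $NT$ observations the index of its cell or twin. Link two observations when their indices differ by at most one, and call the connected components clusters. Different clusters involve different nodes, so both mixture densities factor over clusters.

The density of an observation in cell $b$ or its twin is affine in $(w_b,w_b\circ u_b)$, and separately affine in $(w_{b-1},w_{b-1}\circ u_{b-1})$. It involves no other node. A cluster with at most $K+1$ observations therefore contributes the same factor under both priors.

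The characteristics have the same joint law under both priors, so we condition on them. The responses in different clusters are then independent. A cluster with at most $K+1$ observations contributes zero divergence. By joint convexity of the divergence, a larger cluster contributes at most $Ch^{2\kappa}$ times its size.

An observation in a larger cluster has at least $K+1$ other observations whose indices are within $K+1$ of its own. This has probability at most $(CNTh)^{K+1}$. The divergence between the two mixtures is thus at most
$$
Ch^{2\kappa}\,NT\,(NTh)^{K+1}.
$$
Take $h$ of the order of a small multiple of $(NT)^{-(K+2)/(K+1+2\kappa)}$. Pinsker's inequality bounds the total variation distance by $1/2$. The two factor sequences have mean squared distance of order $h^{2\kappa}$, which proves the claim. ∎

### B.2 Auxiliary Lemmas

**Lemma B.1.** *Let $u$ and $\hat u$ be square-integrable $\mathbb R^k$-valued functions on a probability space. Suppose $\|u\|_2\le C$ and $\int_Uuu'\succeq cI$ for a set $U$. Let $\tilde A$ minimize $\|(u-A\hat u)1_U\|_2$, and put $d=\min_A\|u-A\hat u\|_2$. If $d$ is below a small constant, then $\|u-\tilde A\hat u\|_2\le Cd$.*

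*Proof.* Let $u^*=A\hat u$ attain $d$. For small $d$, we have $\int_Uu^*u^{*\prime}\succeq cI/2$, so $A$ is invertible. Hence $\tilde A\hat u-u^*=A_1u^*$ for some matrix $A_1$. The norm of this function on $U$ is at most $2d$, which gives $|A_1|\le Cd$. The triangle inequality completes the proof. ∎

**Lemma B.2.** *Let $w$ be uniform on $[3/4,5/4]^{K+2}$, and let $(u_1,\dots,u_{K+1})$ be independent of $w$ and uniform on $[-1,1]^{K+1}$. Write $\bar u=(K+1)^{-1}\sum_{k\le K+1}u_k$. Let $\mathbb Q_1$ be the law of $(w,u)$ when $u_{K+2}=\bar u+\varepsilon\xi$, where $\xi$ is a function of $(u_1,\dots,u_{K+1})$ with $|\xi|\le3$. If $\varepsilon$ is below a constant depending only on $K$, there is a law $\mathbb Q_0$ under which:*

*(i) $|u_k|\le1$ for all $k$, and $u_{K+2}=\bar u$;*

*(ii) $w$ has the same law as under $\mathbb Q_1$;*

*(iii) $(w,w\circ u)$ has the same moments up to degree $K+1$ as under $\mathbb Q_1$.*

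*Proof.* Let $\mathbb Q$ be the law obtained with $\varepsilon=0$, and put $v=w\circ u$. Let $X$ list the monomials in $(w,v)$ that have total degree at most $K+1$ and positive degree in $v$. We claim that $\Sigma=E_{\mathbb Q}\operatorname{Var}_{\mathbb Q}(X\,|\,w)$ is nonsingular.

Suppose $a'\Sigma a=0$. For each $w$, the polynomial $a'X$ is then constant in $u$ on the support of $\mathbb Q$. Taking $u=0$ shows that the constant is zero. Thus, as a polynomial in $v$ over the field $\mathbb R(w)$, it vanishes on the zero set of the linear form
$$
\mathsf L=\sum_{k\le K+1}v_k\prod_{k'\ne k}w_{k'}-(K+1)\,v_{K+2}\prod_{k'\ne K+2}w_{k'},
$$
where $k'$ ranges over $1,\dots,K+2$. It is therefore divisible by $\mathsf L$ over $\mathbb R(w)$.

The coefficients of $\mathsf L$ have no common factor in $\mathbb R[w]$. By Gauss's lemma, $\mathsf L$ divides $a'X$ in $\mathbb R[w,v]$. But $\mathsf L$ has total degree $K+2$, so $a=0$. This proves the claim.

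Now let $d=E_{\mathbb Q_1}X-E_{\mathbb Q}X$, so that $|d|\le C\varepsilon$. Define
$$
\frac{d\mathbb Q_0}{d\mathbb Q}=1+d'\Sigma^{-1}\{X-E_{\mathbb Q}(X\,|\,w)\}.
$$
This density is positive for small $\varepsilon$, and its conditional mean given $w$ is one. That gives (i) and (ii), and matches the monomials in $w$ alone. Finally $E_{\mathbb Q_0}X=E_{\mathbb Q}X+d=E_{\mathbb Q_1}X$, which gives (iii). ∎
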